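# The Price of Monotonic Transformation Invariance in Smooth Convex Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance to monotonic transformations of the task losses has been proposed as a way to ensure that multi-task learning (MTL) leaves no task behind. We ask how quickly any method can achieve this. We consider $N$ convex, $L$-smooth ideal losses that share a minimizer of norm at most $R$ and are observed through unknown increasing transformations. Each training round reveals all $N$ observed values and gradients at one point, and every task's own minimizer and minimum value are known. If the transformations are affine, an existing method brings every ideal loss within $4LR^2/T^2$ of its minimum in $T$ rounds, for any $N$. We prove that nonaffine transformations rule this out. For $8\le N\le T$ and dimension at least $3T$, every deterministic method leaves some task with excess loss $\Omega(NLR^2/(T^2\log N))$ in the worst case. We then match this bound, up to a power of $\log N$, with a bargaining method that sees only normalized gradients.

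## 1. Introduction

Murthy et al. (2025) view the losses available to an MTL practitioner as monotonic, possibly nonaffine, distortions of unknown ideal losses. They therefore build on the Direction-based Bargaining Solution (`DiBS`) of Gupta et al. (2025). This method uses only normalized gradients and each task's preferred state, and neither changes under such distortions. Their theorem is asymptotic and concerns Pareto stationarity. Their motivation is stronger: no task should be left under-optimized.

Invariance guarantees that a method behaves identically under every transformation. It does not say how well the method behaves. We study this question for tasks that can all be solved at once, so that a task left behind cannot be blamed on a trade-off.

1. *When the transformations are unknown, how long must some task remain under-optimized?*

   **Contribution 1.** For smooth convex ideal losses with a shared minimizer, and $8\le N\le T$, we show that every deterministic first-order method can be forced, in high dimension, to leave one task with excess loss $\Omega(NLR^2/(T^2\log N))$. Here a round evaluates all tasks at one point. The bound holds even if the method is given every preferred state and every minimum value. With that information, affine transformations allow the rate $LR^2/T^2$. Thus nonaffine transformations are polynomially harder than affine ones.

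2. *Can an invariant method reach this limit?*

   **Contribution 2.** We give a method that uses only normalized gradients. For the same class and $N\le T$, it brings the *sum* of the ideal excess losses to $O(NLR^2\log^4(2N)/T^2)$. Hence loss values, gradient magnitudes and preferred states improve the deterministic worst-case rate by at most a power of $\log N$.

## 2. On related works and the model of transformed losses

### 2.1 Related literature

**Bargaining and gradient aggregation.** Navon et al. (2022) choose MTL updates by Nash bargaining. Gupta et al. (2025) show that direction oracles cannot recover the Nash or Kalai–Smorodinsky solutions. That obstruction is one of identifiability, and it is absent when tasks share a minimizer. Hu et al. (2026) analyze the convergence of gradient aggregators to Pareto stationarity. Sampaio (2025) obtains lower bounds for that goal by embedding hard single-objective problems.

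**Tasks with a shared minimizer.** Efroni et al. (2025) call this setting aligned multi-objective optimization. The closest work to ours is by Kretzu et al. (2025), who study the largest excess loss. They obtain the rate $1/T$ for smooth losses with known minimum values, independently of $N$. They also prove an $N$-dependent lower bound for one algorithm, equal weighting with Polyak steps, on nonsmooth losses. The method of Deng et al. (2024) gives the rate $1/T^2$ (Proposition 1). Our lower bound applies to all deterministic methods. It differs from finite-sum bounds (Woodworth & Srebro, 2016) in that each round reveals every task's gradient.

**Ordinal feedback for one loss.** Normalized gradient methods are analyzed by Levy (2017) and Orabona (2023). Accelerated methods based on comparisons are given by Lobanov et al. (2024) and Richtárik & Mahran (2026). We claim no novelty for single-task acceleration. Our subject is the dependence on the number of separately transformed tasks.

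### 2.2 Preliminaries

Norms are Euclidean, and $L$-smooth means having an $L$-Lipschitz gradient.

**Assumption 1 (Ideal losses).** The functions $f_1,\dots,f_N:\mathbb R^d\to[0,\infty)$ are convex and $L$-smooth. They all vanish at some unknown point $z$ with $\|z\|\le R$.

**Assumption 2 (Observed losses).** The observed losses are $\ell_i=h_i\circ f_i$. Each unknown $h_i:[0,\infty)\to[0,\infty)$ is *admissible*: it is continuously differentiable, $h_i(0)=0$, and $h_i'>0$ on $(0,\infty)$.

The normalization $h_i(0)=0$ says that the minimum of each observed loss is known and has been subtracted. The normalized gradients of $\ell_i$ and $f_i$ coincide, with the convention that a zero gradient is normalized to zero.

**Definition 1 ($T$-round method).** A method receives $N,T,L,R$ and a preferred state $x^{*,i}\in\arg\min\ell_i$ for each task. In each of $T$ rounds it chooses a point $x$ and observes $\ell_i(x)$ and $\nabla\ell_i(x)$ for all $i$. Its choices are deterministic functions of what it has received. Its output is its last query.

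This covers `DiBS`, all `DiBS-MTL` variants and `Nash-MTL`, run with exact gradients and any deterministic step sizes or momentum. The method need not be invariant, and its queries need not be bounded or lie in the span of past gradients.

**Remark 1 (Why a shared minimizer).** When tasks conflict, rescaling one ideal loss can move the minimizer of their sum, so the observed losses do not determine the ideal optimum. Under Assumption 1 they do, and only speed is in question. A lower bound in this setting also holds for any larger class, including nonconvex ones.

Our baseline is a special case of Deng et al. (2024, Theorem 2.1). Appendix C recalls the short argument.

**Proposition 1 (Affine transformations).** *Under Assumptions 1 and 2, suppose every $h_i$ is affine, with unknown slope. For $T\ge2$, a $T$-round method outputs $x$ with $\max_i f_i(x)\le 4LR^2/T^2$.*

## 3. How long can a task be left behind?

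Our main theorem is proved in Appendix A.

**Theorem 1.** *Let $n=\min\{N,T\}\ge8$ and $d\ge3T$. For every deterministic $T$-round method, there is an instance satisfying Assumptions 1 and 2, with preferred states of norm at most $R$, on which the output $x$ satisfies*
$$f_j(x)\ \ge\ \frac{n}{1152\ln n}\cdot\frac{LR^2}{T^2}$$
*for some task $j$. Moreover, this task is untransformed: $\ell_j=f_j$.*

Task $j$ is therefore held back by transformations of the *other* tasks, although $z$ solves it at no cost to any of them. For $N\ge T$ the bound is of order $LR^2/(T\log T)$, so essentially all acceleration is lost.

The proof starts from the following lemma, which is in the spirit of Afriat's theorem on revealed preference (Afriat, 1967).

**Lemma 1 (Planting a minimizer).** *Let $\varphi\ge0$ be convex and differentiable with $\varphi(p)=0$. Suppose that $x_1,\dots,x_T$ and $z$ satisfy*
$$\langle\nabla\varphi(x_k),z-x_k\rangle<0\quad\text{whenever }\varphi(x_k)>0.$$
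*Then there are a convex $1$-smooth $f\ge0$ with $f(z)=f(p)=0$ and an admissible $h$ such that $h\circ f$ has the same value and gradient as $\varphi$ at every $x_k$.*

**The construction.** By Lemma 1, a method can exclude a candidate minimizer only by observing a half-space that misses it. We construct $N$ candidates, one for each task that might be the untransformed one, and prevent all such observations.

Task $i$ improves along a known coordinate $t_i$, and these coordinates share the budget $\sum_i t_i\le1$. A query with $t_i>0$ would normally exclude the candidates of the other tasks. We tilt the gradient of task $i$ into a previously unseen direction, by an amount roughly proportional to $t_i$, which keeps those candidates alive. Smoothness limits the total tilt that one task can sustain. Because the budget is shared, some task uses up its allowance about $N$ times more slowly than it would if trained alone.

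## 4. Can bargaining with normalized gradients reach this limit?

**Notation.** We rescale so that $L=R=1$. The method sees only directions, so it never needs $L$. We write $\Lambda=\ln(10N)$.

**Bounding what each task can gain.** The method cannot evaluate the ideal losses. It instead maintains computable upper bounds on their possible decrease.

**Definition 2 (Certificate).** A certificate of level $S$ consists of a point $x$, a compact convex subset $Z$ of the unit ball containing $x$ and $z$, and affine functions $B_1,\dots,B_N$ such that for all $u\in Z$,
$$B_i(u)\ge\max\{0,\ f_i(x)-f_i(u)\},\qquad \sum_iB_i(u)\le S.$$

Taking $u=z$ gives $\sum_if_i(x)\le S$. By smoothness, $x=0$, the unit ball and $B_i\equiv\frac12$ form a certificate of level $N/2$.

**Bargaining to halve the level.** Algorithm 1 uses the three-sequence form of acceleration (Nesterov, 1983; Auslender & Teboulle, 2006), with a localization set as in Lan (2015). Its proximal step is a weighted Nash bargaining problem, following the idea of Navon et al. (2022). The new ingredient is the choice of bargaining weights. Each weight is a certified upper bound on the progress that the task has already made in the current phase. These weights substitute for the missing gradient magnitudes.

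---

**Algorithm 1** One phase of certified bargaining

**Require:** a certificate $(x,Z,B)$ of level $S\le N/2$.

Set $x_0=v_0=x$, $Z_0=Z$, and
$$\eta=\frac S{4N},\qquad \bar\theta=\min\Big\{\frac18\Big(\frac SN\Big)^{1/2},\ \frac1{200}\Big(\frac S{\Lambda N^2}\Big)^{1/3}\Big\},\qquad M=\Big\lceil\frac{96\Lambda}{\bar\theta}\Big\rceil,\qquad\theta=\frac{96\Lambda}M.$$

**For** $k=1,\dots,M$:

1. Query the normalized gradients $\bar g_{i,k}$ at $y_k=(1-\theta)x_{k-1}+\theta v_{k-1}$.
2. Set $a_{i,k}(u)=\max\{\langle\bar g_{i,k},y_k\rangle,\langle\bar g_{i,k},x_{k-1}\rangle\}-\langle\bar g_{i,k},u\rangle$. If $\bar g_{i,k}=0$, set $a_{i,k}\equiv1$ instead.
3. Set $Z_k=\{u\in Z_{k-1}:a_{i,k}(u)\ge0\text{ for all }i\}$ and $w_{i,k}=B_i(x_{k-1})+\eta$.
4. Compute $v_k=\arg\min_{v\in Z_k}\ \frac{MS}2\|v-v_{k-1}\|^2-\sum_iw_{i,k}\ln a_{i,k}(v)$.
5. Set $x_k=(1-\theta)x_{k-1}+\theta v_k$.

**Return** $(x_M,Z_M,B')$, where
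$$B_i'(u)=\frac\eta2+\frac1{12M}\sum_{k=1}^Mw_{i,k}\frac{a_{i,k}(u)}{a_{i,k}(v_k)}.$$

---

The full method starts from the certificate of level $N/2$ and repeats Algorithm 1, halving $S$ each time. It outputs the point of the last certificate obtained within $T-1$ rounds. Its guarantee is proved in Appendix B.

**Theorem 2.** *Under Assumptions 1 and 2, in any dimension, this method outputs $x$ with*
$$\sum_{i=1}^Nf_i(x)\ \le\ C\,LR^2\Big(\frac{N\Lambda^2}{T^2}+\frac{N^2\Lambda^4}{T^3}\Big),$$
*where $C$ is an absolute constant. The method uses only $N,T,R$ and normalized gradients, so it is invariant to all admissible transformations.*

**Corollary 1.** *Let $8\le N\le T$ and $d\ge3T$. Let $E(N,T)$ be the best worst-case value of $\max_if_i$ achievable by a deterministic $T$-round method under Assumptions 1 and 2. Then*
$$\frac1{1152\ln N}\cdot\frac{NLR^2}{T^2}\ \le\ E(N,T)\ \le\ 2C\Lambda^4\cdot\frac{NLR^2}{T^2}.$$
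*If $T\ge N\Lambda^2$, the factor $\Lambda^4$ can be replaced by $\Lambda^2$.*

For comparison, Nesterov's method applied to the sum of the *ideal* losses guarantees $\sum_if_i=O(NLR^2/T^2)$. For $N\le T$, Theorem 2 recovers this guarantee up to logarithms without observing a single loss value.

> **Takeaway from Sections 3 and 4.** In the setting of Corollary 1, knowing each task's own optimum removes the dependence on the number of tasks under affine transformations, but not under nonaffine ones. The best worst-task rate is then $NLR^2/T^2$ up to powers of $\log N$, and normalized gradients suffice to attain it.

## 5. Conclusion

For smooth convex tasks with a shared minimizer and $8\le N\le T$, we determined the high-dimensional worst-case rate of deterministic MTL under unknown monotonic transformations, up to powers of $\log N$. Our results count rounds. Algorithm 1 solves a convex subproblem with a growing set of constraints, and we make no claim about its practical speed. The lower bound does not cover randomized methods, or rounds in which different tasks are evaluated at different points. These cases remain open, as do the exact logarithmic factor and the exact rate for $N\gg T$.

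## Appendix A. Proof of Theorem 1

**Proof sketch.** We answer queries with smoothed maxima of affine functions, adding one unseen direction per round. This framework is due to Nemirovski & Yudin (1983) and Guzmán & Nemirovski (2015). We show that later additions preserve earlier answers, and that all $N$ candidates lie in every observed half-space. We then select a neglected task and use Lemma 1 to plant its candidate in all the other tasks.

### A.1 Proof of Lemma 1

We use the interpolation theorem of Taylor et al. (2017). Finitely many triples $(x_a,\psi_a,g_a)$ are points, values and gradients of a convex $K$-smooth function if and only if
$$\psi_a-\psi_b-\langle g_b,x_a-x_b\rangle\ \ge\ \frac{\|g_a-g_b\|^2}{2K}\qquad\text{for all }a,b.\tag{1}$$
Some finite $K$ therefore works if the left side is always nonnegative, and is positive whenever $g_a\ne g_b$.

Choose an integer $q\ge2$ such that $\varphi(x_k)+q\langle\nabla\varphi(x_k),z-x_k\rangle<0$ whenever $\varphi(x_k)>0$. The function $\psi=\varphi^q$ is convex and differentiable. Take its triples at $x_1,\dots,x_T,p$, and add the triple $(z,0,0)$.

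For two triples from $\psi$, the left side of (1) is nonnegative. If it is zero, then $x_a$ minimizes $\psi-\langle g_b,\cdot\rangle$, so $g_a=g_b$.

Now pair $(z,0,0)$ with a triple from $\psi$. If that triple has value zero, its gradient is zero and both sides of (1) vanish. Otherwise the left side is positive in both orders, because $\psi(x_k)>0$ and by the choice of $q$.

Let $\tilde\psi$ be a convex $K$-smooth interpolant, and put $f=\tilde\psi/K$. Its value and gradient vanish at $z$ and $p$, so $f\ge0$. Choose $t_0>0$ below every positive $f(x_k)$. Set $h(t)=(Kt)^{1/q}$ for $t\ge t_0$, and extend $h$ admissibly to $[0,t_0]$. The chain rule gives the required values and gradients. ∎

### A.2 The adversary

Tasks beyond the first $n$ can be identically zero, so assume $8\le N\le T$. By rescaling, take $L=1$ and $R=\sqrt2$. Put
$$J=\ln N,\qquad \varepsilon=\frac N{144JT^2},\qquad\kappa=3\sqrt T.$$
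Then $\varepsilon\le1/(144N)$, and we must show that $f_j\ge\varepsilon/4$ at the output.

Write points as $(t,y)\in\mathbb R^N\times\mathbb R^{d-N}$. Let $\Delta=\{t\ge0:\sum_it_i\le1\}$, and announce the preferred states $x^{*,i}=(e_i,0)$. Define
$$s(\mu)=1+\frac{\ln(1/\mu)}J,\qquad\Phi(\tau,w)=\max_{1/N\le\mu\le1}\big[1-s(\mu)\tau-\mu w\big].$$
On this range $s(\mu)\in[1,2]$, and $\Phi$ is decreasing in $w$. The bracket has derivative $\tau/(J\mu)-w$ in $\mu$. Hence, for $\tau\in[0,1]$, every maximizer $\mu$ satisfies
$$\mu\ge\tau\ \text{ if }w\le\frac1J,\qquad\qquad\mu\le2\tau+\frac1N\ \text{ if }w\ge\frac1{2J}.\tag{2}$$

Set $b_{i,1}=1/(2J)$. On receiving the $k$th query $x_k=(t_k,y_k)$, the adversary proceeds as follows.

1. It picks a unit vector $c_k$ orthogonal to $y_1,\dots,y_k,c_1,\dots,c_{k-1}$. This is possible because $d-N\ge2T$.
2. It computes the projection $(\pi_{1,k},\dots,\pi_{N,k})$ of $t_k$ onto $\Delta$.
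3. It sets $\lambda_{i,k}=1$ if $\sum_{l\le k}\pi_{i,l}\le2T/N$, and $\lambda_{i,k}=1/N$ otherwise.
4. It sets $b_{i,k+1}=b_{i,k}+2\varepsilon\kappa^2\lambda_{i,k}(\pi_{i,k}+1/N)$.

Define
$$W_{i,k}(y)=\min_{l\le k}\big(b_{i,l}+\kappa\langle c_l,y\rangle\big),\qquad F_{i,k}(t,y)=\begin{cases}\varepsilon\max\{0,\Phi(t^{(i)},W_{i,k}(y))\},&t\in\Delta,\\+\infty,&t\notin\Delta,\end{cases}$$
where $t^{(i)}$ is the $i$th coordinate of $t$. On its domain, $F_{i,k}/\varepsilon$ is the maximum of zero and the affine functions
$$A_{\mu,l}(t,y)=1-s(\mu)t^{(i)}-\mu\big(b_{i,l}+\kappa\langle c_l,y\rangle\big),\qquad\mu\in[1/N,1],\quad l\le k.$$
Thus $F_{i,k}$ is closed and convex.

Let $H_{i,k}$ be the symmetric matrix with eigenvalue $1/\lambda_{i,l}$ on $(0,c_l)$ for $l\le k$, and eigenvalue $1$ on the orthogonal complement. The adversary answers with the value and gradient at $x_k$ of the Moreau envelope
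$$\varphi_{i,k}(x)=\min_u\ F_{i,k}(u)+\tfrac12\langle x-u,H_{i,k}(x-u)\rangle.\tag{3}$$

We use the standard properties of this envelope. It is convex, differentiable and nonnegative, and it vanishes wherever $F_{i,k}$ does. Its gradient is $H_{i,k}(x-u^*)\in\partial F_{i,k}(u^*)$, where $u^*$ is the unique minimizer in (3). It is $1$-smooth if $H_{i,k}=I$.

For each $i$ we have $\sum_k\lambda_{i,k}\pi_{i,k}\le2T/N+T/N$. The total increase of the offsets $b_{i,k}$ is thus at most $8\varepsilon\kappa^2T/N=1/(2J)$, which gives
$$\frac1{2J}=b_{i,1}\le b_{i,2}\le\dots\le b_{i,T+1}\le\frac1J.\tag{4}$$

### A.3 Analysis

**Step 1: Locating the minimizer in (3).** Fix $i$ and $k$. Let $u^*=(t^*,y^*)$ be the minimizer for $x=x_k$, and let $g=\nabla\varphi_{i,k}(x_k)$. Write $\tau$ for the $i$th coordinate of $t^*$, and put $w=W_{i,k}(y^*)$. We claim that
$$\tau\le\pi_{i,k}+2\varepsilon,\qquad w\le b_{i,k+1}.\tag{5}$$

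Since $g\in\partial F_{i,k}(u^*)$, we can write
$$g=(\xi,0)+\varepsilon\sum\omega_{\mu,l}\nabla A_{\mu,l}.\tag{6}$$
Here $\xi$ is in the normal cone of $\Delta$ at $t^*$. The sum is over finitely many pieces active at $u^*$, with nonnegative weights summing to at most one. For an active piece, $l$ attains the minimum defining $w$, and $\mu$ attains the maximum defining $\Phi(\tau,w)$.

The $t$-part of (6) says that $t^*$ is the projection of $t_k+\varepsilon\sigma e_i$ onto $\Delta$, for some $\sigma\in[0,2]$. Projections are nonexpansive, so the first inequality in (5) holds.

The $y$-part gives
$$y^*=y_k+\varepsilon\kappa\sum_{l\le k}\lambda_{i,l}m_lc_l,\qquad m_l=\sum_\mu\omega_{\mu,l}\,\mu\ge0.\tag{7}$$
Since $c_k\perp y_k$, we obtain
$$w\le b_{i,k}+\kappa\langle c_k,y^*\rangle=b_{i,k}+\varepsilon\kappa^2\lambda_{i,k}m_k.$$
If $m_k=0$, the second inequality in (5) follows. Otherwise a piece with $l=k$ is active, so equality holds above and $w\ge1/(2J)$. By (2),
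$$m_k\le2\tau+\frac1N\le2\pi_{i,k}+4\varepsilon+\frac1N\le2\Big(\pi_{i,k}+\frac1N\Big).$$
Again $w\le b_{i,k+1}$, which proves (5).

**Step 2: The answers are consistent.** Put $\varphi_i=\varphi_{i,T}$. We have $F_{i,T}\ge F_{i,k}$ and $H_{i,T}\succeq H_{i,k}$, so the objective in (3) can only increase when $k$ is replaced by $T$.

For $l>k$, the vector $c_l$ is orthogonal to $y_k$, and by (7) also to $y^*$. Each added term in $W_{i,T}(y^*)$ therefore equals $b_{i,l}\ge b_{i,k+1}\ge w$. Also, $H_{i,T}(x_k-u^*)=H_{i,k}(x_k-u^*)$.

The objective is thus unchanged at $u^*$, which remains its minimizer. Hence all answers are the values and gradients of the fixed functions $\varphi_1,\dots,\varphi_N$.

**Step 3: No candidate is excluded.** Define
$$z_j=\Big(e_j,\ \frac1{\sqrt T}\sum_{l=1}^Tc_l\Big),\qquad\text{so that }\|z_j\|=\sqrt2.$$
Fix $i$ and $k$ as in Step 1. By (4) and (5), $w\le1/J\le1$, so (2) gives $\mu\ge\tau$ for every active piece. Since $\kappa\langle c_l,\cdot\rangle$ equals $3$ at $z_j$, every active piece satisfies
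$$A_{\mu,l}(z_j)\le1-3\mu\le1-s(\mu)\tau-\mu w=A_{\mu,l}(u^*).$$
Moreover, $\langle\xi,e_j-t^*\rangle\le0$ because $e_j\in\Delta$. By (6), $\langle g,z_j-u^*\rangle\le0$. As $x_k-u^*=H_{i,k}^{-1}g$, it follows that
$$\langle g,z_j-x_k\rangle\le-\langle g,H_{i,k}^{-1}g\rangle<0\qquad\text{whenever }g\ne0.\tag{8}$$

We have $\Phi(1,w')\le0$ for all $w'\ge0$, so $\varphi_i(x^{*,i})=\varphi_i(z_i)=0$. In particular, $\varphi_i(x_k)>0$ implies $g\ne0$. Thus (8) verifies the hypothesis of Lemma 1 for every $\varphi_i$ and every $z_j$.

**Step 4: Choosing the neglected task.** Since $\sum_i\pi_{i,k}\le1$ for each $k$, some $j$ satisfies
$$\sum_{k=1}^T\pi_{j,k}+T\pi_{j,T}\le\frac{2T}N.$$
For this task, every $\lambda_{j,k}$ equals $1$, so $\varphi_j$ is $1$-smooth. Also $\pi_{j,T}\le2/N\le1/4$. Taking $\mu=1$ in $\Phi$ and using (5) for task $j$ in round $T$,
$$\varphi_j(x_T)\ge\varepsilon(1-\tau-w)\ge\varepsilon\Big(1-\frac14-2\varepsilon-\frac1{\ln8}\Big)\ge\frac\varepsilon4.$$

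Set $z=z_j$ and $\ell_j=f_j=\varphi_j$. For $i\ne j$, obtain $f_i$ and $h_i$ from Lemma 1, applied to $\varphi_i$, $p=x^{*,i}$ and $z$.

This instance satisfies Assumptions 1 and 2. It has the announced preferred states and reproduces every answer. The deterministic method therefore outputs $x_T$ on it, and $f_j(x_T)\ge\varepsilon/4$. ∎

## Appendix B. Proof of Theorem 2

**Proof sketch.** Within a phase, each ideal loss is nonincreasing up to a small error. A task's accumulated progress, plus a small offset, can grow by a factor of at most $10N$. In at least half of the rounds it therefore grows by only a small fraction. In those rounds the bargaining weight bounds the unseen gradient magnitude, and averaging over them gives the next certificate.

*Proof.* We show that Algorithm 1 returns a certificate of level $S/2$. Write $\delta_k=\|v_k-v_{k-1}\|$ and $D_{i,k}=a_{i,k}(v_k)$. Note that $\theta\le\bar\theta\le1/8$ and $\theta M=96\Lambda$.

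**Step 1: The bargaining inequality.** If $\nabla f_i(y_k)\ne0$, then $f_i(y_k)>0$, and convexity gives $\langle\bar g_{i,k},y_k-z\rangle>0$. Hence $a_{i,k}(z)>0$ in all cases. It follows that $z\in Z_k$, that $v_k$ exists and is unique, and that $D_{i,k}>0$. Since $a_{i,k}(x_{k-1})\ge0$, induction gives $x_{k-1},x_k\in Z_k$. The weights thus satisfy $w_{i,k}\ge\eta$ and $\sum_iw_{i,k}\le2S$.

First-order optimality of $v_k$ gives, for $u\in Z_k$,
$$\sum_iw_{i,k}\frac{a_{i,k}(u)}{D_{i,k}}\le\sum_iw_{i,k}+\frac{MS}2\Big(\|u-v_{k-1}\|^2-\|u-v_k\|^2-\delta_k^2\Big).$$
Sum over $k$ and use $\|u-v_0\|\le2$. For all $u\in Z_M$,
$$\sum_{k,i}w_{i,k}\frac{a_{i,k}(u)}{D_{i,k}}+\frac{MS}2\sum_k\delta_k^2\le4MS.\tag{9}$$
In particular, $\sum_k\delta_k^2\le8$.

**Step 2: Each loss almost decreases.** Fix a task and drop the index $i$. Define
$$g_k=\nabla f(y_k),\qquad m_k(u)=f(y_k)+\langle g_k,u-y_k\rangle,\qquad\beta_k=\max\{m_k(y_k),m_k(x_{k-1})\}.$$
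Then, including when $g_k=0$,
$$f(u)\ge m_k(u)=\beta_k-\|g_k\|a_k(u).\tag{10}$$
Since $x_k-y_k=\theta(v_k-v_{k-1})$, smoothness gives
$$f(x_k)\le m_k(x_k)+\tfrac12\theta^2\delta_k^2.\tag{11}$$

We next show that $\beta_k-m_k(x_{k-1})\le2\theta\|g_k\|\delta_k$. This is immediate unless $\beta_k=m_k(y_k)$. In that case $m_k(v_k)\le m_k(y_k)$ by (10), and
$$m_k(y_k)-m_k(x_{k-1})=\frac\theta{1-\theta}\big(m_k(v_{k-1})-m_k(y_k)\big)\le\frac\theta{1-\theta}\big(m_k(v_{k-1})-m_k(v_k)\big)\le2\theta\|g_k\|\delta_k.$$

Substitute $m_k(x_k)=(1-\theta)m_k(x_{k-1})+\theta(\beta_k-\|g_k\|D_k)$ into (11). We obtain
$$f(x_k)\le f(x_{k-1})-\theta\|g_k\|D_k+r_k,\qquad r_k=2\theta^2\|g_k\|\delta_k+\tfrac12\theta^2\delta_k^2.\tag{12}$$

We claim that
$$\sum_{k=1}^Mr_k\le\eta/2.\tag{13}$$
Suppose inductively that $\sum_{l<k}r_l\le\eta/2$. Since $f(x_0)\le S$, (12) gives $f(x_{l-1})\le2S$ for all $l\le k$. A nonnegative $1$-smooth function satisfies $\|\nabla f\|^2\le2f$, and $\|y_l-x_{l-1}\|\le2\theta$. Therefore $\|g_l\|\le2\sqrt S+2\theta\le3\sqrt S$. By Cauchy–Schwarz and the definition of $\bar\theta$,
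$$\sum_{l\le k}r_l\le6\theta^2\sqrt{8SM}+4\theta^2\le17\sqrt{96\Lambda S\theta^3}+4\theta^2\le\frac S{16N}+\frac S{16N}=\frac\eta2.$$
This proves (13).

**Step 3: The weights bound the gradients in half of the rounds.** Define the nondecreasing sequence
$$P_k=\frac\eta2+\theta\sum_{l\le k}\|g_l\|D_l.$$
By (12), (13) and the input certificate,
$$P_k\le\eta+f(x_0)-f(x_k)\le\eta+B(x_k).$$
Thus $P_{k-1}\le w_k$, and $P_M/P_0\le8N+2\le e^\Lambda$.

Consequently, at least $M/2$ indices $k$ satisfy $\ln(P_k/P_{k-1})\le2\Lambda/M$. Call these indices *good*. We have $2\Lambda/M\le1$, and $e^t-1\le2t$ on $[0,1]$. Every good index therefore satisfies
$$\|g_k\|D_k=\frac{P_k-P_{k-1}}\theta\le\frac{4\Lambda}{\theta M}P_{k-1}\le\frac{w_k}{24}.\tag{14}$$

**Step 4: The new certificate.** For every $k$ we have $m_k(x_k)\le\beta_k$, because $a_k(x_k)\ge0$. Hence (11)–(13) give $f(x_M)\le\beta_k+\eta/2$. For good $k$ and $u\in Z_M$, (10) and (14) now yield
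$$f(x_M)-f(u)\le\frac\eta2+\|g_k\|a_k(u)\le\frac\eta2+\frac{w_k\,a_k(u)}{24D_k}.$$
Average over the good indices, and add the nonnegative terms of the remaining indices. This gives $f(x_M)-f(u)\le B'(u)$, and $B'\ge0$ on $Z_M$.

Restoring the task index and applying (9),
$$\sum_iB_i'(u)\le\frac{N\eta}2+\frac{4MS}{12M}=\frac S8+\frac S3\le\frac S2.$$
So the output is a certificate of level $S/2$.

**Step 5: Counting rounds.** The phase starting at level $S$ takes
$$M=O\Big(\Lambda(N/S)^{1/2}+\Lambda^{4/3}(N^2/S)^{1/3}\Big)$$
rounds. Both terms grow geometrically as $S$ is halved. The same bound therefore holds for this phase together with all earlier ones.

Let $S$ be the level of the last certificate obtained within $T-1$ rounds. Completing the phase that starts at $S$ would bring the total to at least $T$ rounds. One of the two terms above is thus $\Omega(T)$, which gives
$$S=O\Big(\frac{N\Lambda^2}{T^2}+\frac{N^2\Lambda^4}{T^3}\Big).$$
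The output satisfies $\sum_if_i(x)\le S$, and undoing the normalization multiplies this bound by $LR^2$. ∎

## Appendix C. Proof of Proposition 1

We follow Deng et al. (2024). Start from $x_0=v_0=0$, and let $\theta_k=2/(k+1)$. Query $y_k=(1-\theta_k)x_{k-1}+\theta_kv_{k-1}$. Let $v_k$ be the projection of $v_{k-1}$ onto
$$\{u:\ \ell_i(y_k)+\langle\nabla\ell_i(y_k),u-y_k\rangle\le0\text{ for all }i\},$$
and set $x_k=(1-\theta_k)x_{k-1}+\theta_kv_k$.

Each $\ell_i$ is a positive multiple of $f_i$, so this set is unchanged when $\ell_i$ is replaced by $f_i$. It contains $z$, which implies $\sum_k\|v_k-v_{k-1}\|^2\le R^2$. Smoothness and convexity give
$$f_i(x_k)\le(1-\theta_k)f_i(x_{k-1})+\tfrac L2\theta_k^2\|v_k-v_{k-1}\|^2.$$
Multiplying by $k(k+1)$ and summing yields $f_i(x_{T-1})\le2LR^2/(T(T-1))\le4LR^2/T^2$. The method submits $x_{T-1}$ as its last query. ∎
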